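\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cc}{\mathbf{c}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tr}{\operatorname{tr}}

\title{Polynomial-time oracle inequalities in noisy quantization\\ with Gaussian or repeated measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the computational cost of errors in variables in quantization. The source is an arbitrary distribution on a ball of radius $M$ in $\R^d$, observed through Gaussian noise with known covariance at most $\sigma^2I$, where $\sigma\le M$. For fixed $\epsilon>0$, with a number of observations and of real operations polynomial in $d$, $k$ and $M/\sigma$, we compute a finitely supported probability measure that can replace the source. Its risk, plus a nonnegative constant, matches the true risk of all $k$-point codebooks simultaneously, up to a factor $1\pm\epsilon$ and a remainder with mean $O_\epsilon(\sigma^2\log k)$. The same holds for unknown noise of bounded covariance when logarithmically many repeated measurements are available.

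It follows that every approximation algorithm for $k$-means yields a non-exact oracle inequality for noisy $k$-means, with almost the same leading constant and a remainder that does not depend on the dimension. When $d\ge4\log_2k$, the order $\sigma^2\log k$ cannot be improved with a sample size polynomial in $k$. No smoothness, margin or separation condition is needed.
\end{abstract}

\section{Introduction}

A quantizer summarizes a distribution $P$ on $\R^d$ by a codebook $\cc=(c_1,\dots,c_k)$. Its quality is measured by the risk
\[
R(\cc)=\E\min_{j\le k}\|X-c_j\|^2,\qquad X\sim P .
\]
In noisy quantization, the codebook has to be chosen from independent copies of $Z=X+\xi$, where $\xi$ is a measurement error.

\citet{loustau} proposed to minimize the integral of the loss against a deconvolution kernel estimator of the density of $X$. He proved oracle inequalities for this minimizer under smoothness assumptions, and left open the construction of an algorithm. \citet{chichi} made the bandwidth adaptive, and \citet{brunet} combined the deconvolution estimator with Lloyd's iteration. Two obstacles remain when $d$ and $k$ are large. The exponents in the rates deteriorate with the dimension. Moreover, the deconvolution estimator is a signed measure, while approximation algorithms for $k$-means need nonnegative weights.

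Even without noise, it is NP-hard to approximate $k$-means within a factor close to one \citep{awasthi}. The natural target for a polynomial-time procedure is therefore a non-exact oracle inequality
\begin{equation}\label{target}
\E R(\hat\cc)\le\rho\,\inf_{\cc}R(\cc)+r .
\end{equation}
We ask whether noise forces a larger leading constant $\rho$, and how small the remainder $r$ can be. Two examples show what is at stake. In both, $\xi\sim\mathcal N(0,\sigma^2I)$.

\begin{example}[\textsc{Ignoring the noise}]\label{ex:naive}
Let $\tilde R$ be the risk of the law of $Z$. Expanding the squares and bounding a maximum of $k$ Gaussian variables gives
\[
(1-\epsilon)R(\cc)-C\epsilon^{-1}\sigma^2\log k\le\tilde R(\cc)-d\sigma^2\le R(\cc).
\]
An \emph{exact} minimizer of $\tilde R$ thus has a remainder of order $\sigma^2\log k$. But the offset $-d\sigma^2$ is negative, so the guarantee for a $\rho$-approximate minimizer contains the term $(\rho-1)d\sigma^2$. A projection on principal components lowers the dimension only to about $k$. See \citet{huang} for coresets built from noisy points, and \citet{lederman} for the failure of Lloyd's iteration under high-dimensional noise.
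\end{example}

\begin{example}[\textsc{Gaussian mixtures}]\label{ex:gmm}
If $P$ has $k$ atoms, then $\inf R=0$, and \eqref{target} asks for the means of a Gaussian mixture. For a long time, polynomial-time methods needed a separation of about $\sigma k^{1/4}$ \citep{vw}, whereas the statistical threshold is $\sigma\sqrt{\log k}$ \citep{rv}. Quasi-polynomial algorithms were given by \citet{dks}, \citet{hl} and \citet{kss}. Polynomial time was reached by \citet{ll} at separation $\sigma(\log k)^{1/2+c}$, and by \citet{dk} at separation of order $\sigma\sqrt{\log k}$ when all distances are comparable. \citet{dodao} obtain polynomial-time density estimation with unbounded means. These polynomial-time results are stated for a source with exactly $k$ atoms, which is the case where quantization loses nothing.
\end{example}

In this paper, $P$ is any distribution with bounded support. The noise is Gaussian with known covariance, or it is unknown with bounded covariance and each point is measured logarithmically many times. We construct in polynomial time a finitely supported \emph{probability} measure $\hat P$. Its risk $\hat R$ satisfies, for all codebooks at once,
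\begin{equation}\label{informal}
|\hat R(\cc)+b-R(\cc)|\le\epsilon R(\cc)+e,\qquad\E e\le C_\epsilon\,\sigma^2\log k,\qquad b\ge0 .
\end{equation}
The difference with Example~\ref{ex:naive} is the sign of the offset $b$. Since $b\ge0$, an approximate minimizer of $\hat R$ is an approximate minimizer of $\hat R+b$. Hence \eqref{target} holds with $r$ of order $\sigma^2\log k$, and with any constant larger than one that is achievable without noise. We also show that this order is optimal for polynomial sample sizes.

The main step is to locate a ball of small $P$-mass when nothing is known about the rest of $P$. We use the recursive compression of tensor powers due to \citet{ll} and developed by \citet{dk}. In those works the compressed spaces have dimension $k$ because there are $k$ atoms. Here there is no such bound. We obtain one by alternating compression with a rejection test, which replaces a dimension $D$ by roughly $\sqrt D$ at each step. The rest of the construction borrows the sampling argument of \citet{inaba}, the median-of-means tournaments of \citet{lm}, and the recursive refinement with an offset used by \citet{fss} for noise-free coresets.

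Section~\ref{s:method} describes the estimator and the assumptions. Section~\ref{s:main} contains the upper and lower bounds, which Section~\ref{s:appli} applies to $k$-means. Open questions are listed in Section~\ref{s:concl}. The proofs occupy Sections~\ref{s:proofs} and~\ref{s:app}.

\section{Deconvolution by a tree of centroids}\label{s:method}

\subsection{Construction of the estimator}\label{s:construction}

The letter $C$ denotes absolute constants, which may change between occurrences. Fix $k\ge2$ and $\epsilon\in(0,1/2]$. Let $M$ bound $\|X\|$ and let $\sigma^2$ be the noise level. Put
\[
\Gamma=kM/\sigma,\qquad q=\lceil C\epsilon^{-2}\rceil,\qquad\eta=1/q,\qquad s^2=2(q+2)\sigma^2 .
\]
By Lemma~\ref{l:split} below, an observation can be split into noisier observations of the same $X$ that are independent given $X$. We split each observation into parts $Z^{(1)},\dots,Z^{(q+2)}$ of level $s^2$.

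\medskip\noindent\textbf{Lists.} A list consists of points $a_1,\dots,a_N$, with $N\le\Gamma^{Cq}$. They are obtained by independent runs of the randomized generator of Section~\ref{s:generator}.

\medskip\noindent\textbf{Labels.} Given a list, set
\[
f_j(x)=\|x-a_j\|^2+240\,s^2\eta^{-2}\log j .
\]
A part is labelled as follows. For each pair $(j,j')$, split it into $L=\lceil4+2\log(jj')\rceil$ replicates $V_1,\dots,V_L$. Let $\Delta_{jj'}$ be a median of the numbers $f_j(V_l)-f_{j'}(V_l)$. The label is
\begin{equation}\label{label}
J\in\arg\min_j\max_{j'}\Delta_{jj'} .
\end{equation}

\noindent\textbf{Tree.} There are $q+1$ rounds, each using fresh observations. Before round $i$, the parts $Z^{(1)},\dots,Z^{(i-1)}$ of any observation can be given labels $J_1,\dots,J_{i-1}$. For every word $w\in\{1,\dots,N\}^{i-1}$, we learn a list from the parts $Z^{(i)}$ of the observations whose labels form the word $w$. If there are too few such observations, the list is filled with zeros. From then on, $J_i$ is the label of $Z^{(i)}$ for the list attached to $(J_1,\dots,J_{i-1})$.

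\medskip\noindent\textbf{Output.} We label a last sample. For every leaf $w$, let $\hat p_w$ be its frequency. Let $\hat\mu_w$ be the mean of the parts $Z^{(q+2)}$ in this leaf, projected on the ball $B(0,M)$. The estimator and its risk are
\[
\hat P=\sum_w\hat p_w\,\delta_{\hat\mu_w},\qquad\hat R(\cc)=\int\min_j\|x-c_j\|^2\,\hat P(dx).
\]

\subsection{Assumptions}

The only condition on the source is boundedness.

\medskip\noindent\textbf{(BA)} $\|X\|\le M$ almost surely. The numbers $M\ge\sigma>0$ are known.

\medskip\noindent The noise satisfies one of the next two conditions.

\medskip\noindent\textbf{Gaussian noise (GN).} $Z=X+\xi$, where $\xi\sim\mathcal N(0,\Sigma)$ is independent of $X$ and $\Sigma\preceq\sigma^2I$ is known.

\medskip\noindent\textbf{Repeated measurements (RM).} $Z$ consists of $m$ vectors which, given $X$, are i.i.d.\ with mean $X$ and covariance at most $m\sigma^2I$. Their conditional law is unknown and may depend on $X$.

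\medskip In both cases we call $\sigma^2$ the \emph{level} of $Z$. Under (RM), when an observation is used as a vector, we mean the average of its measurements. An observation of level $\sigma^2$ is then a vector with conditional mean $X$ and conditional covariance at most $\sigma^2I$. The Gaussian case of the next lemma is known as data fission or thinning \citep{neufeld}.

\begin{lemma}\label{l:split}
An observation of level $\sigma^2$ can be split into $L$ observations of the same type and of level $2L\sigma^2$, which are i.i.d.\ given $X$. Under (RM), this requires $L\le m$, and each of them has $\lfloor m/L\rfloor$ measurements.
\end{lemma}

\begin{proof}
Under (RM), form disjoint groups of size $\lfloor m/L\rfloor\ge m/(2L)$. Under (GN), draw independent $G_1,\dots,G_L\sim\mathcal N(0,L\Sigma)$, with average $\bar G$, and return $Z+G_l-\bar G$. The errors are jointly Gaussian and uncorrelated, and each has covariance $L\Sigma$.
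\end{proof}

Running times refer to the real-number model. Elementary operations and Gaussian or uniform draws have unit cost, and a symmetric eigendecomposition has cubic cost.

\section{Main results}\label{s:main}

Let $W_2$ be the quadratic Wasserstein distance, and let $H(\nu)$ be the Shannon entropy of a discrete law $\nu$. Recall that $R(\cc)$ is the minimum of $W_2^2(P,\nu)$ over the laws $\nu$ supported by $\cc$.

\subsection{Oracle inequalities}

\begin{theorem}[Uniform comparison]\label{t:main}
Let $k\ge2$ and $\epsilon\in(0,1/2]$. Assume (BA), and either (GN) or (RM) with $m\ge C\epsilon^{-4}\log\Gamma$. Then $\hat P$ has at most $\Gamma^{C/\epsilon^4}$ atoms. It is computed from at most $d^C\Gamma^{C/\epsilon^4}$ observations with at most $d^C\Gamma^{C/\epsilon^4}$ operations (times $m$ under (RM)).

Moreover, there are random variables $b\ge0$ and $\Xi\ge0$, with $\E\Xi\le1$, such that almost surely, for every probability measure $\nu$ with at most $k$ atoms,
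\[
\big|W_2^2(\hat P,\nu)+b-W_2^2(P,\nu)\big|\le\epsilon\,W_2^2(P,\nu)+C\epsilon^{-9}\sigma^2\big(H(\nu)+\Xi\big).
\]
In particular, \eqref{informal} holds for all codebooks with at most $k$ points, with $e=C\epsilon^{-9}\sigma^2(\log k+\Xi)$.
\end{theorem}

Let $\mathcal C$ be a nonempty class of codebooks with at most $k$ points. A \emph{$\rho$-solver} for $\mathcal C$ is an algorithm, possibly randomized, whose input is a finitely supported probability measure. It returns a codebook of $\mathcal C$ whose expected risk for that measure is at most $\rho\ge1$ times the infimum over $\mathcal C$.

\begin{theorem}[Non-exact oracle inequality]\label{t:oracle}
Under the assumptions of Theorem~\ref{t:main}, build $\hat P$ with accuracy $\epsilon/4$. Let $\hat\cc$ be the output on $\hat P$ of a $\rho$-solver for $\mathcal C$. Then
\[
\E R(\hat\cc)\le(1+\epsilon)\rho\inf_{\cc\in\mathcal C}R(\cc)+C\rho\,\epsilon^{-9}\sigma^2\log k .
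\]
\end{theorem}

\begin{remark}[Comparison with \citet{loustau}]
The remainders of that paper tend to zero with the sample size, for a fixed dimension and a smooth density. Theorem~\ref{t:oracle} concerns sample sizes and running times that are polynomial in $d$ and $k$. Its remainder does not vanish. Theorem~\ref{t:lower} shows that this is unavoidable in that regime.
\end{remark}

\begin{remark}[Comparison with list-decodable estimation]
One could treat a cell of the optimal quantizer as the signal and all other points as adversarial outliers. For Gaussian list-decodable mean estimation, however, the statistical query lower bound of \citet{dks} indicates that polylogarithmic error requires superpolynomial time. We use the fact that the other points have gone through the noise as well. This makes the matrix $S$ of Lemma~\ref{l:compress} positive semidefinite.
\end{remark}

\subsection{Lower bound}

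\begin{theorem}[Optimality of the remainder]\label{t:lower}
Assume (GN) with $\Sigma=\sigma^2I$. Let $k\ge2$, $d\ge4\log_2k$ and $n\ge1$. For every estimator $\hat\cc$ with $k$ centers based on $n$ observations, there is a law $P$ with at most $k$ atoms in $B(0,\sigma\sqrt{\log k})$ such that
\[
\inf_\cc R(\cc)=0\qquad\text{and}\qquad\E R(\hat\cc)\ge C^{-1}n^{-9/\log k}\,\sigma^2\log k .
\]
\end{theorem}

\begin{remark}[Polynomial sample sizes]
If $n\le k^a$, the bound is at least $C^{-1}e^{-9a}\sigma^2\log k$. For $d=\lceil4\log_2k\rceil$ and $M=\sigma\max(1,\sqrt{\log k})$, this covers every sample size polynomial in $d$, $k$ and $M/\sigma$. So no such procedure has a remainder $o(\sigma^2\log k)$, whatever its leading constant and running time. The bound also applies under (RM), because the average of Gaussian measurements is sufficient. \citet{rv} found the same threshold for parameter recovery in mixtures, by a pigeonhole argument. Our proof uses linear codes and bounds the risk directly.
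\end{remark}

\section{Application to noisy $k$-means}\label{s:appli}

\citet{ahmadian} give a polynomial-time algorithm for Euclidean $k$-means on finite point sets with approximation ratio $6.36$. The measure $\hat P$ is the empirical measure of polynomially many points, counted with multiplicity. Theorem~\ref{t:oracle} with $\epsilon=1/200$ therefore gives the next result.

\begin{corollary}\label{c:kmeans}
Let $k\ge2$. Assume (BA), and either (GN) or (RM) with $m\ge C\log\Gamma$. With $(d\Gamma)^C$ observations and operations (times $m$ under (RM)), one can compute $k$ centers such that
\[
\E R(\hat\cc)\le6.4\inf_\cc R(\cc)+C\sigma^2\log k .
\]
\end{corollary}

Any improvement of the noise-free ratio carries over; see \citet{anand} for recent work. We can also treat a single measurement with Laplace errors, the standard mildly ill-posed case, at the cost of one more logarithm.

\begin{corollary}\label{c:laplace}
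Let $k\ge2$, $\|X\|\le M$ and $Z=X+\xi$. Suppose that $\xi$ is independent of $X$ and has independent centered Laplace coordinates with known scales $\beta_1,\dots,\beta_d\le\beta\le M$. With $(dkM/\beta)^C$ observations and expected operations, one can compute $k$ centers such that
\[
\E R(\hat\cc)\le6.4\inf_\cc R(\cc)+C\beta^2\log k\,\log(dkM/\beta).
\]
\end{corollary}

\begin{remark}[Constraints and principal curves]
Theorem~\ref{t:main} allows the weights of $\nu$ to be prescribed, so the same $\hat P$ serves for clustering with given cluster masses. It also serves for principal curves. A curve of length at most $k\sigma$ is within Hausdorff distance $\sigma$ of a $k$-point codebook. Passing from one to the other changes $\sqrt R$ and $\hat R^{1/2}$ by at most $\sigma$. Hence \eqref{informal} holds for all these curves, with its right-hand side multiplied by an absolute constant.
\end{remark}

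\section{Conclusion}\label{s:concl}

For a bounded source under (GN) or (RM), noisy quantization reduces in polynomial time to noise-free quantization. The reduction preserves the approximation ratio up to $1+\epsilon$. It adds a remainder of order $\sigma^2\log k$, which is optimal in high dimension for polynomial sample sizes.

The constants and exponents are large, and the procedure is not meant for practical use in its present form. We do not know whether the factor in front of $\sigma^2\log k$ can be made arbitrarily small by raising the degree of the polynomial; Theorem~\ref{t:lower} leaves this possible. We also do not know the best remainder under (RM) with a bounded number of measurements.

\section{Proofs}\label{s:proofs}

\subsection{Intermediate lemmas}

\subsubsection{Locating a ball}

Let $\omega$ be a latent variable and let $X=X(\omega)\in\R^d$. A \emph{batch} of length $L$ and noise $r^2$ is a sequence of $L$ vectors which, given $\omega$, are i.i.d.\ with mean $X$ and covariance at most $r^2I$. The next lemma is the main tool. It is proved in Section~\ref{s:app}, and it assumes nothing about the law of $X$.

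\begin{lemma}\label{l:ball}
For $\alpha\in(0,1/2]$, there are an integer $L(\alpha)\le C\log(1/\alpha)$ and an algorithm with the following property. Given $r>0$ and $(d/\alpha)^C$ i.i.d.\ batches of length $L(\alpha)$ and noise $r^2$, it returns a point $a$ in $(d/\alpha)^C$ operations. For every $\mu\in\R^d$ such that $p:=\PP(\|X-\mu\|\le r)\ge\alpha$,
\[
\PP(\|a-\mu\|\le Cr)\ge p/8 .
\]
\end{lemma}

In the rest of this subsection, $P$ is any law on $B(0,M)$ and the observations have level $s^2$. The results will be applied to the conditional law of $X$ at each node of the tree.

\subsubsection{The generator}\label{s:generator}

Put
\[
l_0=\lceil\log_2(kM^2/\sigma^2)\rceil,\qquad N=\lceil256\cdot2^{l_0(q+1)}M^4/\sigma^4\rceil\le\Gamma^{Cq}.
\]
The generator picks $l\in\{1,\dots,l_0\}$ with probability $2^{-l}$, and returns $0$ with the remaining probability. It sets $\alpha=2^{-ql-1}$ and $L=L(\alpha)$.

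To form a batch, it splits $q$ independent observations into $L$ replicates each, and averages the $q$ replicates having the same index. This is a batch for $\bar X=(X_1+\dots+X_q)/q$. Its noise is at most $2Ls^2/q\le C_2ls^2$, for an absolute constant $C_2\ge1$.

Finally, the generator draws $U$ uniformly in $(0,1)$ and runs the algorithm of Lemma~\ref{l:ball} with $r^2=C_2ls^2/U$. It returns the projection $a$ of the result on $B(0,M)$.

\begin{lemma}\label{l:gen}
Let $Q$ be a probability measure such that $pQ\le P$, where $p\ge2^{-l_0}$. Let $\mu$ be its mean and $v=\int\|x-\mu\|^2Q(dx)$. Then
\[
\|a-\mu\|^2\le C\big(\eta v+s^2\log(2/p)\big)\quad\text{with probability at least}\quad\pi=\frac{p^{q+1}}{128(1+\eta v/s^2)} .
\]
\end{lemma}

\begin{proof}
Let $l\ge1$ be the least integer with $2^{-l}\le p$. Then $l\le l_0$, and this value is picked with probability $2^{-l}\ge p/2$. Put $r_0^2=\max(C_2ls^2,2\eta v)$. Given $l$, the event $r_0^2\le r^2\le2r_0^2$ has probability
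\[
\frac{C_2ls^2}{2r_0^2}\ge\frac1{4(1+\eta v/s^2)} .
\]
Under $Q^{\otimes q}$ we have $\E\|\bar X-\mu\|^2=\eta v\le r_0^2/2$. Since $P^{\otimes q}\ge p^qQ^{\otimes q}$, Markov's inequality gives $\PP(\|\bar X-\mu\|\le r_0)\ge p^q/2\ge\alpha$. Now apply Lemma~\ref{l:ball}. The projection does not increase the distance to $\mu\in B(0,M)$.
\end{proof}

\subsubsection{Labels and refinement}

\begin{lemma}\label{l:label}
For every fixed list, the label \eqref{label} satisfies
\[
\E\big[\|X-a_J\|^2\mid X\big]\le(1+8\eta)\min_jf_j(X)+Cs^2/\eta .
\]
\end{lemma}

\begin{proof}
Condition on $X$ and write $f_j$ for $f_j(X)$. The function $x\mapsto f_j(x)-f_{j'}(x)$ is affine. Hence
\[
\Delta_{jj'}=f_j-f_{j'}+2\|a_j-a_{j'}\|\,\theta_{jj'},
\]
where $\theta_{jj'}$ is a median of $L=\lceil4+2\log(jj')\rceil$ independent centered variables of variance at most $2Ls^2$. If $\theta_{jj'}^2>y$, at least half of these variables have square larger than $y$. Thus $\PP(\theta_{jj'}^2>y)\le(8Ls^2/y)^{L/2}$. As $L\ge4$, integration gives
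\[
\E\big(\theta_{jj'}^2-60Ls^2\big)_+\le Cs^2\exp(-L)\le Cs^2(jj')^{-2}.
\]
Summing over pairs, we obtain a variable $\zeta\ge0$ with $\E\zeta\le Cs^2$ such that $\theta_{jj'}^2\le120s^2\log(jj')+\zeta$ for all $j,j'$. Therefore
\[
|\Delta_{jj'}-(f_j-f_{j'})|\le\frac\eta2\|a_j-a_{j'}\|^2+\frac2\eta\theta_{jj'}^2\le\eta(f_j+f_{j'})+\frac{2\zeta}\eta .
\]
Let $j^*$ minimize $f_j$. Then $\max_{j'}\Delta_{j^*j'}\le2\eta f_{j^*}+2\zeta/\eta$. By \eqref{label}, the same bound holds for $\Delta_{Jj^*}$. It follows that $(1-\eta)f_J\le(1+3\eta)f_{j^*}+4\zeta/\eta$, and we conclude since $\eta\le1/2$.
\end{proof}

For a large absolute constant $C_0$, put $\lambda=C_0\eta^{-3}s^2$ and
\[
\Phi(P)=\inf_Y\Big\{(1+C_0\eta)\,\E\|X-\E[X\mid Y]\|^2+\lambda H(Y)\Big\}.
\]
The infimum runs over all variables $Y$ with at most $k$ values that are coupled with $X\sim P$.

\begin{lemma}\label{l:refine}
Let the list consist of $N$ independent outputs of the generator. For a fresh observation, put $\mathcal E=\E[\|X-a_J\|^2\mid a_1,\dots,a_N]$. Then $\E(\mathcal E-\Phi(P))_+\le\lambda$.
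\end{lemma}

\begin{proof}
Fix $Y$. Let $p_y=\PP(Y=y)$, and let $\mu_y$ and $v_y\le M^2$ be the mean and total variance of $X$ given $Y=y$. We bound the integral of $\min_jf_j$ class by class.

The classes with $p_y<2^{-l_0}$ have total mass at most $\sigma^2/M^2$. On them we use $f_1\le4M^2$, so they contribute at most $4\sigma^2$.

For any other class, Lemma~\ref{l:gen} gives a lower bound $\pi_y$ on the probability of success, and $N\pi_y\ge M^2/\sigma^2$. Extend the list to an infinite i.i.d.\ sequence, and let $j_y$ be the index of the first success. Then $\E[j_y\pi_y]\le1$, and so $\PP(j_y>N)\le\sigma^2/M^2$. If $j_y>N$, we use $f_1\le4M^2$ again. Otherwise we use $f_{j_y}$, whose mean on the class is
\[
v_y+\|a_{j_y}-\mu_y\|^2+240s^2\eta^{-2}\log j_y .
\]
The middle term is bounded by Lemma~\ref{l:gen}. For the last one, note that $\log(1+x)\le2/\eta+\eta^2x$ for $x\ge0$. Hence
\[
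\log j_y\le j_y\pi_y+\log\frac1{\pi_y}\le j_y\pi_y+(q+1)\log\frac1{p_y}+5+\frac2\eta+\frac{\eta^3v_y}{s^2}.
\]
Sum with weights $p_y$ and apply Lemma~\ref{l:label}. This gives
\[
\mathcal E\le(1+C\eta)\sum_yp_yv_y+C\eta^{-3}s^2H(Y)+\zeta_Y,
\]
where $\zeta_Y\ge0$ and $\E\zeta_Y\le C\eta^{-3}s^2$. Take $C_0\ge C$ and let $Y$ approach the infimum.
\end{proof}

\subsection{Proof of Theorems \ref{t:main} and \ref{t:oracle}}

\subsubsection{Proof of Theorem \ref{t:main}}

\textbf{Step 1: one round.} Let $n_0\le d^C\Gamma^{Cq}$ be the number of observations needed for one list. Each round reads $n_1=\lceil4N^qn_0M^2/\sigma^2\rceil$ observations.

Condition on the rounds before round $i$. For a word $w$ of length $i-1$ and probability $p_w>0$, let $P_w$ be the law of $X$ given $w$. The part $Z^{(i)}$ is independent of the earlier labels given $X$. So, given $w$, it is an observation of level $s^2$ of the source $P_w$.

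In an infinite stream, the first $n_0$ observations with word $w$ are i.i.d., and Lemma~\ref{l:refine} applies to the list built from them. Their mean waiting time is $n_0/p_w$. The actual list thus differs from this one with probability at most $n_0/(p_wn_1)$. Let $\mathcal E_w\le4M^2$ be the distortion obtained with the actual list, and put
\[
\Xi_i=\lambda^{-1}\sum_wp_w\big(\mathcal E_w-\Phi(P_w)\big)_+ .
\]
Then $\E\Xi_i\le1+4M^2N^qn_0/(\lambda n_1)\le2$.

\medskip\noindent\textbf{Step 2: a level at which refinement gains little.} Fix the tree. In Steps 2 and 3, expectations of vectors and distances refer to a fresh draw of $(X,J_1,\dots,J_{q+1})$. Set
\[
X_i=\E[X\mid J_1,\dots,J_i],\qquad b_i=\E\|X-X_i\|^2,\qquad b=b_{q+1}\ge0,
\]
and let $P_i$ be the law of $X_i$.

Let $\nu$ have at most $k$ atoms, and write $W=W_2^2(P,\nu)$. Take an optimal coupling $(X,Y)$ of $P$ and $\nu$, with $Y$ independent of the labels given $X$. Put
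\[
X_i'=\E[X\mid J_1,\dots,J_i,Y],\qquad b_i'=\E\|X-X_i'\|^2\le W,\qquad g_i=b_i-b_i'=\E\|X_i'-X_i\|^2 .
\]
We have $b_{i+1}\le\sum_wp_w\mathcal E_w$, where $w$ runs over the words of length $i$, because conditional means minimize the quadratic error. Use $Y$ as a competitor in each $\Phi(P_w)$. Conditioning reduces entropy, so
\begin{equation}\label{increment}
b_{i+1}\le b_i'+C_0\eta W+\lambda\big(H(\nu)+\Xi_{i+1}\big),\qquad0\le i\le q .
\end{equation}
For $i=0$, this gives $b_1\le(1+C_0)W+\lambda(H(\nu)+\Xi_1)$. For $i\ge1$, it gives
\[
g_i\le b_i-b_{i+1}+C_0\eta W+\lambda\big(H(\nu)+\Xi_{i+1}\big).
\]
Average over $i=1,\dots,q$. The differences telescope, so some $i$ satisfies
\begin{equation}\label{smallgain}
g_i\le C\eta W+2\lambda\big(H(\nu)+\bar\Xi\big),\qquad\bar\Xi=\eta\sum_{j=1}^{q+1}\Xi_j .
\end{equation}
The variable $\bar\Xi$ does not depend on $\nu$, and its mean over the training data is at most $4$.

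\medskip\noindent\textbf{Step 3: comparison of risks.} If $V'$ is a conditional expectation of a bounded vector $V$, then
\[
W_2^2(\mathrm{law}(V),\nu)\le W_2^2(\mathrm{law}(V'),\nu)+\E\|V-V'\|^2 .
\]
To see this, couple $Y'\sim\nu$ optimally with $V'$, independently of $V$ given $V'$. The cross term $\E\ip{V-V'}{V'-Y'}$ then vanishes. We apply the inequality to $(X,X_{q+1})$ and to $(X_{q+1},X_i)$. Since $\E\|X_{q+1}-X_i\|^2=b_i-b$, we get
\[
W\le W_2^2(P_{q+1},\nu)+b\le W_2^2(P_i,\nu)+b_i .
\]
Next, $\E\|X_i'-Y\|^2=W-b_i'$. The triangle inequality gives
\[
W_2^2(P_i,\nu)+b_i\le\Big(\sqrt{W-b_i'}+\sqrt{g_i}\Big)^2+b_i'+g_i\le W+2\sqrt{g_iW}+2g_i\le\Big(1+\frac\epsilon4\Big)W+\frac{6g_i}\epsilon .
\]
Insert \eqref{smallgain}, with the constant in the definition of $q$ large enough. As $\lambda\le C\epsilon^{-8}\sigma^2$, we obtain for every $\nu$
\begin{equation}\label{population}
0\le W_2^2(P_{q+1},\nu)+b-W\le\frac\epsilon2W+C\epsilon^{-9}\sigma^2\big(H(\nu)+\bar\Xi\big).
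\end{equation}

\noindent\textbf{Step 4: estimation of the leaves.} Write $P_{q+1}=\sum_wp_w\delta_{\mu_w}$, and let $n_2$ be the size of the last sample. Given the leaf $w$, the vector $Z^{(q+2)}$ has mean $\mu_w$ and total variance at most $M^2+ds^2$. Therefore
\[
\E\sum_w\hat p_w\|\hat\mu_w-\mu_w\|^2\le\frac{N^{q+1}(M^2+ds^2)}{n_2},\qquad\E\sum_w|\hat p_w-p_w|\le\sqrt{\frac{N^{q+1}}{n_2}} .
\]
All atoms lie in $B(0,M)$. So a suitable $n_2\le d\,\Gamma^{Cq^2}$ ensures that $\Delta=W_2(\hat P,P_{q+1})$ satisfies $\E\Delta^2\le\sigma^2$. Moreover,
\[
|W_2^2(\hat P,\nu)-W_2^2(P_{q+1},\nu)|\le\frac\epsilon4W_2^2(P_{q+1},\nu)+\frac{5\Delta^2}\epsilon .
\]
Together with \eqref{population} and $b\ge0$, this proves the inequality of the theorem, with $\Xi=(\bar\Xi+\Delta^2/\sigma^2)/5$. To get \eqref{informal}, bound $H(\nu)$ by $\log k$ and minimize over the weights of $\nu$ in each of the two resulting inequalities.

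\medskip\noindent\textbf{Step 5: cost.} The tree has at most $\Gamma^{Cq^2}$ nodes, and $n_1,n_2\le d^C\Gamma^{Cq^2}$. A list or a label costs at most $d^C\Gamma^{Cq}$ operations, apart from reading the measurements. A part is never split into more than $Cq\log\Gamma$ replicates. So $m\ge Cq^2\log\Gamma$ is enough under (RM). \qed

\subsubsection{Proof of Theorem \ref{t:oracle}}

Let $\cc\in\mathcal C$. We use \eqref{informal} with accuracy $\epsilon/4$, and the fact that $b\le\rho b$:
\[
\Big(1-\frac\epsilon4\Big)\E R(\hat\cc)\le\E[\hat R(\hat\cc)+b+e]\le\rho\,\E[\hat R(\cc)+b]+\E e\le\rho\Big(1+\frac\epsilon4\Big)R(\cc)+(1+\rho)\E e .
\]
It remains to note that $(1+\epsilon/4)/(1-\epsilon/4)\le1+\epsilon$. \qed

\subsection{Proof of Theorem \ref{t:lower}}

Let $\kappa=\lfloor\log_2k\rfloor$. By scaling, and by setting the extra coordinates of $X$ to zero, we may assume $\sigma=1$ and $d=4\kappa$.

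The binary entropy of $1/25$ is less than $1/4$ bit. So $\mathbb F_2^d$ has fewer than $2^\kappa$ words of weight at most $d/25$. A given nonzero word lies in the kernel of a uniform random $\kappa\times d$ matrix with probability $2^{-\kappa}$. Hence there is a subspace $\mathcal V$ of dimension at most $\kappa$ such that all nonzero words of $\mathcal V^\perp$ have weight larger than $d/25$.

Define $\tau>0$ by $2\tau^2=2^{-25}(2^9n)^{-25/d}$. For $\theta\in\mathbb F_2^d$, let $P_\theta$ be the law of $\tau((-1)^{\theta_i+v_i})_{i\le d}$, where $v$ is uniform on $\mathcal V$. It has at most $k$ atoms, of norm $\tau\sqrt d\le\sqrt{\log k}$. The average of the laws $P_\theta$ is the uniform law $\bar P$ on $\{-\tau,\tau\}^d$.

The density of $Z$ under $P_\theta$, relative to its density under $\bar P$, is
\[
\E_v\prod_i\big(1+(-1)^{\theta_i+v_i}\tanh(\tau z_i)\big)=\sum_{u\in\mathcal V^\perp}(-1)^{u\cdot\theta}\prod_{i:u_i=1}\tanh(\tau z_i).
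\]
Under $\bar P$, the variables $\tanh(\tau Z_i)$ are independent and centered, with variance at most $\tau^2(1+\tau^2)\le2\tau^2$. The $\chi^2$ divergence is thus at most $2^d(2\tau^2)^{d/25}=2^{-9}/n$. For $n$ observations, the total variation distance is at most $\frac12(\exp(2^{-9})-1)^{1/2}\le1/32$.

Under $\bar P$, every point $c$ satisfies $\E\exp\big((2\ip Xc-\|c\|^2)/(2\tau^2)\big)\le1$. By Jensen's inequality, every codebook has $\bar P$-risk
\[
\tau^2d-\E\max_j\big(2\ip X{c_j}-\|c_j\|^2\big)\ge\tau^2(d-2\log k)\ge\tau^2\kappa .
\]
We may assume that the centers lie in $[-\tau,\tau]^d$, so that all risks are at most $16\tau^2\kappa$. If the data came from $\bar P$, the expected $P_\theta$-risk of $\hat\cc$, averaged over $\theta$, would be at least $\tau^2\kappa$. With data from $P_\theta$, it is therefore at least $\tau^2\kappa-16\tau^2\kappa/32=\tau^2\kappa/2$. Finally, $\kappa\ge\frac12\log_2k$ gives $25/d\le9/\log k$, and the result follows. \qed

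\subsection{Proof of Corollary \ref{c:laplace}}

We turn Laplace noise into almost Gaussian noise, as in \citet{lou}. Let $\sigma^2=C_3\beta^2\log(dkM/\beta)$ with $C_3$ large. If $\sigma>M$, the zero codebook satisfies the bound. Otherwise, let $\varphi$ be the $\mathcal N(0,\sigma^2)$ density and consider the deconvolution kernel
\[
\mathcal K_i(y)=\varphi(y)-\beta_i^2\varphi''(y)=\varphi(y)\Big(1+\frac{\beta_i^2}{\sigma^2}-\frac{\beta_i^2y^2}{\sigma^4}\Big).
\]
Its convolution with the Laplace density of scale $\beta_i$ is $\varphi$. It is negative only where $|y|>\sigma^2/\beta$, and its negative part has mass at most $\delta=C\exp(-\sigma^2/(4\beta^2))$.

Add to the $i$th coordinate of each observation an independent draw from the normalized positive part of $\mathcal K_i$. Rejection sampling from $\varphi$ does this in constant expected time. A sample of size $n$ is then within total variation distance $nd\delta$ of a sample satisfying (GN) with $\Sigma=\sigma^2I$. Corollary~\ref{c:kmeans} needs $n\le(dkM/\beta)^C$, so $nd\delta\le\beta^2/M^2$ for $C_3$ large. After projecting the centers on $B(0,M)$, the risk is at most $4M^2$. The approximation therefore costs at most $4\beta^2$. \qed

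\section{Appendix}\label{s:app}

This section proves Lemma~\ref{l:ball}. A vector is called \emph{smoothed} if it has the form $x+\xi+G$, where $x$ is fixed, $\xi$ is centered with covariance at most $I$, and $G\sim\mathcal N(0,I)$ is independent of $\xi$. A batch is smoothed if, given $\omega$, its vectors are smoothed with $x=X$. We write $\|\cdot\|_F$ for the Hilbert--Schmidt norm.

\subsection{A small ball inequality}

\begin{lemma}\label{l:small}
Let $V_1,\dots,V_p$ be independent smoothed vectors. Let $F=F(V_1,\dots,V_p)$ be a multilinear function of them with values in a Hilbert space, such that $\E\|F\|^2>0$. Then
\[
\E\|F\|^{-1/2}\le16^p\big(\E\|F\|^2\big)^{-1/4}.
\]
\end{lemma}

\begin{proof}
First let $p=1$ and $F=AV$, with $\E\|AV\|^2=1$. Put $h=\|A\|_F$. We claim that $\PP(\|AV\|\le\tau)\le4\tau^{2/3}$ for all $\tau>0$. We may assume $\tau\le1/5$.

Suppose $h>\tau^{1/3}/2$. Conditioning on $\xi$ and integrating over $G$, we get
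\[
\PP(\|AV\|\le\tau)\le2\,\E\exp\Big(-\frac{\|AV\|^2}{2\tau^2}\Big)\le2\det(I+\tau^{-2}A^*A)^{-1/2}\le\frac{2\tau}h\le4\tau^{2/3}.
\]
Suppose $h\le\tau^{1/3}/2$. Since $\E\|A(\xi+G)\|^2\le2h^2$, we have $\|Ax\|^2\ge1-2h^2\ge1/2$. The event then forces $\|A(\xi+G)\|\ge1/2$, which has probability at most $8h^2\le2\tau^{2/3}$.

This proves the claim, and so $\E\|AV\|^{-1/2}\le1+\int_1^\infty4y^{-4/3}dy=13$.

For $p>1$, let $F'(v_1,\dots,v_{p-1})$ be the random variable $F(v_1,\dots,v_{p-1},V_p)$, seen as an element of an $L^2$ space. The map $F'$ is multilinear, and $\E\|F'\|^2=\E\|F\|^2$. The case $p=1$, applied given $V_1,\dots,V_{p-1}$, yields $\E\|F\|^{-1/2}\le16\,\E\|F'\|^{-1/2}$. We conclude by induction.
\end{proof}

\subsection{One compression step}

Consider smoothed batches of length $10t$, arranged in ten blocks of $t$ vectors. Let $\ell\le t$, and let $T:(\R^d)^{\otimes\ell}\to\R^D$ be linear with $TT^\top=I$. For $i=1,\dots,10$, let $U_i$ be the image under $T$ of the tensor product of the first $\ell$ vectors of block $i$. Given $\delta\in(0,1)$, define a test and its acceptance probability by
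\[
A_T=\ind\Big\{\max_{i\le4}|\ip{U_{2i-1}}{U_{2i}}|\le\theta\Big\},\qquad\theta=2\cdot3^\ell\sqrt{D/\delta},\qquad w_T(\omega)=\E[A_T\mid\omega].
\]
Let $C_1=18\cdot16^4$.

\begin{lemma}\label{l:compress}
If $\|X\|\le1$, then $w_T\ge1-\delta$. Furthermore, let $\tau>0$, $\kappa\in(0,1)$ and $D^*=C_1^\ell\sqrt{D/\delta}\,/\tau$. From $\lceil D(D^*)^2/\kappa\rceil$ independent batches, one can compute a matrix $\Pi$ with orthonormal rows such that the following holds with probability at least $1-\kappa$. The map $T'=\Pi T$ has rank at most $D^*$, and for every unit tensor $h$,
\[
\E\Big[w_T\,\big\langle h,(T^\top T-T'^\top T')X^{\otimes\ell}\big\rangle^2\Big]\le\tau .
\]
\end{lemma}

\begin{proof}
The case $D=0$ is trivial. Let $\Omega=\E[U_1U_1^\top\mid\omega]$, so that $\E[\ip{U_1}{U_2}^2\mid\omega]=\|\Omega\|_F^2$. If $\|X\|\le1$, each vector of the batch has conditional second moment matrix at most $3I$. Then $\Omega\preceq3^\ell I$ and $\|\Omega\|_F^2\le9^\ell D$. Markov's inequality gives the first assertion.

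For an arbitrary $\omega$, the variable $\ip{U_1}{U_2}$ is multilinear in $2\ell$ smoothed vectors. By Lemma~\ref{l:small},
\[
\PP\big(|\ip{U_1}{U_2}|\le\theta\mid\omega\big)\le16^{2\ell}\big(\theta/\|\Omega\|_F\big)^{1/2}.
\]
The test consists of four conditionally independent trials. With $\Theta=16^{4\ell}\theta$, and since $w_T\le1$, we obtain
\begin{equation}\label{selfbound}
w_T\|\Omega\|_F^2\le\Theta^2\qquad\text{and}\qquad w_T\|\Omega\|_F\le\Theta .
\end{equation}
These bounds hold however large $X$ is.

Put $y=TX^{\otimes\ell}=\E[U_1\mid\omega]$ and
\[
S=\E[A_TU_9U_{10}^\top]=\E[w_T\,yy^\top]\succeq0 .
\]
Since $yy^\top\preceq\Omega$, we have $\|y\|^2\le\|\Omega\|_F$, and \eqref{selfbound} gives $\tr S\le\Theta$. It also gives
\[
\E\|A_TU_9U_{10}^\top\|_F^2=\E[w_T(\tr\Omega)^2]\le D\Theta^2 .
\]
Let $\hat S$ be the symmetrized empirical mean of $A_TU_9U_{10}^\top$. Note that $3\Theta/\tau\le D^*$. By Chebyshev's inequality, $\|\hat S-S\|_F\le\tau/3$ with probability at least $1-\kappa$. We work on this event.

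Let the rows of $\Pi$ be the eigenvectors of $\hat S$ with eigenvalue larger than $2\tau/3$. The quadratic form of $S$ is at least $\tau/3$ on each of them. So there are at most $3\Theta/\tau\le D^*$ rows. The vector $v=(I-\Pi^\top\Pi)Th$ is orthogonal to them and has norm at most one. Hence $v^\top Sv\le\tau$, which is the stated inequality.
\end{proof}

\subsection{A test that bounds every projection}

Let $K=4\sqrt{C_1}$.

\begin{lemma}\label{l:test}
For $\gamma\in(0,1/2]$, there is an integer $t\le C\log(1/\gamma)$ with the following property. From $(d/\gamma)^C$ i.i.d.\ smoothed batches of length $10t$, one can build a $\{0,1\}$-valued function $A$ of a batch. Building or evaluating it takes $(d/\gamma)^C$ operations. With probability at least $1/2$, the function $w(\omega)=\E[A\mid\omega]$ satisfies:
\begin{enumerate}
\item[(i)] $w\ge5/6$ whenever $\|X\|\le1$;
\item[(ii)] $\E\big[w\,(|\ip uX|-K)_+^2\big]\le\gamma^2$ for every unit vector $u$.
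\end{enumerate}
\end{lemma}

\begin{proof}
Put $\delta_i=4^{-i-1}$, so that $\sum_{i\ge1}\delta_i=1/12$ and $\sum_{i\ge1}\sqrt{\delta_i}=1/2$. Let $i_0\ge1$ be the least integer with $d^{2^{-i_0}}\le2$. Set
\[
\bar d=2\cdot8^6C_1^2\gamma^{-4},\qquad\Lambda=8K^2\gamma^{-2}\bar d^{1/2},\qquad t=\lfloor2\log_2\Lambda\rfloor+1 .
\]
We apply Lemma~\ref{l:compress} $i_0+t$ times, each time with fresh batches and with $\kappa=1/(2i_0+2t)$. If a rank exceeds its bound $D^*$, we stop and return $A=0$. All steps succeed with probability at least $1/2$, and we assume that they do.

\medskip\noindent\emph{Reduction of the dimension.} Let $B_{i_0}=I_d$. For $i=i_0,\dots,1$, let $B_{i-1}$ be the compression of $T=B_i$, with $\ell=1$, $\delta=\delta_i$ and $\tau=\delta_i\gamma^2$. The ranks $d_i$ of these maps satisfy $d_{i-1}\le C_18^{i+1}\gamma^{-2}\sqrt{d_i}$. So $B=B_0$ has rank
\[
d_0\le d^{2^{-i_0}}\prod_{i\ge1}\big(C_18^{i+1}\gamma^{-2}\big)^{2^{1-i}}\le\bar d .
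\]

\noindent\emph{Tensor powers.} Let $T_0'=1$. For $\ell=1,\dots,t$, let $T_\ell=T_{\ell-1}'\otimes B$. Let $T_\ell'$ be its compression, with $\delta=\delta_\ell$ and $\tau=\delta_\ell\gamma^2K^{2\ell-2}$. Since $K^2=16C_1$, the ranks $r_\ell$ of the maps $T_\ell'$ satisfy
\[
r_\ell\le C_1^\ell8^{\ell+1}K^{2-2\ell}\gamma^{-2}\big(r_{\ell-1}\bar d\big)^{1/2}=2^{-\ell}\Lambda\sqrt{r_{\ell-1}} .
\]
As $r_0=1$, induction gives $r_\ell\le2^{-\ell}\Lambda^2$. In particular $r_t=0$, that is, $T_t'=0$.

The maps $T_\ell$ are never stored. They are only applied to product tensors, which is done recursively from $B$ and the matrices $\Pi$. All dimensions and sample sizes involved are at most $(d/\gamma)^C$.

\medskip\noindent\emph{The test.} Let $A$ be the product of the $i_0+t$ tests, all evaluated on the same batch. A union bound gives (i). Also, $w$ is at most the acceptance probability of each single test.

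To prove (ii), fix a unit vector $u$ and put $z=\ip{Bu}{BX}$. Then
\[
\ip uX=z+\sum_{i=1}^{i_0}e_i',\qquad e_i'=\big\langle u,(B_i^\top B_i-B_{i-1}^\top B_{i-1})X\big\rangle .
\]
Put also $p_\ell=\ip{T_\ell'u^{\otimes\ell}}{T_\ell'X^{\otimes\ell}}$ and
\[
e_\ell=zp_{\ell-1}-p_\ell=\big\langle u^{\otimes\ell},(T_\ell^\top T_\ell-T_\ell'^\top T_\ell')X^{\otimes\ell}\big\rangle .
\]
By Lemma~\ref{l:compress}, $\E[w(e_i')^2]\le\delta_i\gamma^2$ and $\E[we_\ell^2]\le\delta_\ell\gamma^2K^{2\ell-2}$.

Since $p_0=1$ and $p_t=0$, telescoping gives $z^t=\sum_{\ell=1}^te_\ell z^{t-\ell}$. If $|z|>K$, we divide by $z^{t-1}$ and get $|z|\le\sum_\ell K^{1-\ell}|e_\ell|$. In all cases, therefore,
\[
(|\ip uX|-K)_+\le\sum_i|e_i'|+\sum_\ell K^{1-\ell}|e_\ell| .
\]
By Minkowski's inequality, the norm of the right-hand side in $L^2(w\,d\PP)$ is at most $\gamma/2+\gamma/2$.
\end{proof}

\subsection{Proof of Lemma \ref{l:ball}}

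Rescale so that $r=1/2$. Let $\gamma=\alpha^2/24$, take $t$ from Lemma~\ref{l:test}, and set $L(\alpha)=10t+1$. We write $\vv$ for a batch $(V_0,\dots,V_{10t})$, together with its latent variable and with independent standard Gaussian vectors $G_1,\dots,G_{10t}$. For independent $\vv$ and $\vv'$, the vectors $V_l-V_l'+G_l$, $l\ge1$, form a smoothed batch for $X-X'$. Lemma~\ref{l:test} gives a test $A(\vv,\vv')$ for these batches.

The algorithm builds this test and draws one batch $\vv'$, called the seed. It then draws $n=\lceil Cd/\alpha^2\rceil$ further batches $\vv$. It returns the mean $a$ of $V_0$ over those with $A(\vv,\vv')=1$, or $0$ if there are none.

Fix a test satisfying (i) and (ii). Below, $\E$ integrates over $\vv$. The symbols $\E'$ and $\PP'$ refer to the seed, conditioned on the event $\|X'-\mu\|\le1/2$, which has probability $p$. For a unit vector $u$, let
\[
h_u(\vv)=\big(|\ip u{X-\mu}|-K-1\big)_+ .
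\]
On the conditioning event, $h_u\le(|\ip u{X-X'}|-K)_+$. So (ii) gives, for every fixed $u$,
\begin{equation}\label{fixedu}
\E'\E\big[A(\vv,\vv')\,h_u(\vv)^2\big]\le\gamma^2/p .
\end{equation}
Define the following functions of the seed:
\[
\pi=\E A,\qquad\Psi=\E\big[A\|V_0-\mu\|^2\big],\qquad F=\E[A(V_0-\mu)]=\E[A(X-\mu)] .
\]
The last equality holds because the test does not use $V_0$. Summing \eqref{fixedu} over an orthonormal basis gives $\E'\Psi\le Cd$. In particular, $F$ is well defined almost surely.

Let $u(\vv')$ be a unit vector with $\ip{u(\vv')}F=\|F\|$. Then
\[
\|F\|\le(K+1)\pi+\chi,\qquad\chi=\E\big[A(\vv,\vv')\,h_{u(\vv')}(\vv)\big].
\]
This direction depends on the seed, so \eqref{fixedu} does not apply directly. Let $\vv''$ be an independent copy of the conditioned seed, with expectation $\E''$. For fixed $\vv$, the Cauchy--Schwarz inequality gives
\[
\big(\E'[A(\vv,\vv')h_{u(\vv')}(\vv)]\big)^2\le\E'[A(\vv,\vv')]\;\E''[h_{u(\vv'')}(\vv)^2].
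\]
Integrate over $\vv$, and apply \eqref{fixedu} for each fixed $\vv''$. We find
\[
(\E'\chi)^2\le\E''\E'\E\big[A(\vv,\vv')\,h_{u(\vv'')}(\vv)^2\big]\le\gamma^2/p\le(p/24)^2 .
\]

By Markov's inequality, $\PP'(\chi>p/2)\le1/12$, and $\PP'(\Psi>Cd)\le1/12$ for $C$ large. By (i), a pair whose two latent points lie in $B(\mu,1/2)$ is rejected with probability at most $1/6$. Markov's inequality then gives $\PP'(\pi<p/2)\le1/3$. So, with $\PP'$-probability at least $1/2$,
\[
\pi\ge p/2,\qquad\|F\|\le(K+2)\pi,\qquad\Psi\le Cd .
\]

For such a seed, let $\hat\pi$ and $\hat F$ be the empirical means of $A$ and $A(V_0-\mu)$ over the $n$ batches. By Chebyshev's inequality, with probability at least $1/2$ we have $\hat\pi\ge\pi/2$ and $\|\hat F-F\|\le\pi$. In that case
\[
\|a-\mu\|=\|\hat F\|/\hat\pi\le2(K+3)=4(K+3)r .
\]
The total probability of success is at least $\frac12\cdot p\cdot\frac12\cdot\frac12=p/8$. \qed

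\end{document}
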